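# The Limit of Iterated Transformation: Steepest Descent of Roughness Converges to Within 3.5 Percent of Terrell's Bound

Claude

*Autonomous unpublished manuscript*

**Abstract**

Yang and Marron transform a density repeatedly to reduce its roughness, which governs the asymptotic error of a kernel estimator. We determine where this process ends in an idealized form: the density is known, all monotone transformations are available, and each step is penalized by the mean squared displacement of the data. The small-step limit is a steepest descent, governed by the sixth-order thin-film equation. We prove that from any density with finite variance and square integrable second derivative, every descent path converges to a single density. The limit belongs to an explicit infinite dimensional family of piecewise polynomials, and a dense subset of this family occurs as limits from normal mixtures. The limiting roughness is always less than 1.035 times Terrell's lower bound, and the factor cannot be replaced by 1.034. With a fixed positive step size, the iteration converges to Terrell's optimal density itself.

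KEY WORDS: Global bandwidth; Kernel estimation; Self-similar solution; Thin-film equation; Transformation; Wasserstein distance.

## 1. INTRODUCTION

The kernel estimator of a density $f$ from a sample $X_1,\dots,X_n$ is

$$\hat f(x)=(nh)^{-1}\sum_{i=1}^n K\{(x-X_i)/h\}.$$

How well it can do with one global bandwidth $h$ depends on the shape of $f$. In scale-free units, its smallest asymptotic mean integrated squared error is proportional to $n^{-4/5}G(f)$, where

$$G(f)=\sigma(f)R(f'')^{1/5},\qquad R(\psi)=\int\psi^2, \tag{1.1}$$

and $\sigma(f)$ is the standard deviation. Terrell (1990) showed that the minimum of $G$ is $G_*=(35/243)^{1/5}$. It is attained by the beta(4,4), or triweight, density.

Wand, Marron and Ruppert (1991) proposed to reduce roughness by a parametric transformation of the data. Yang and Marron (1999) iterated this step, with the aim of driving the density toward the triweight. They proved that, under regularity conditions and outside an exceptional set, some Johnson transformation reduces $G$. That result concerns one step. It does not say whether a long sequence of small improvements converges, or how far from $G_*$ it may stop.

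We answer these two questions for steepest descent among all monotone transformations. The descent converges from every start with finite $G$. Its limit has one main hump, which carries more than 99 percent of the mass. On either side there may be a finite or infinite row of smaller humps. The worst limiting value of $G/G_*$ lies between 1.034 and 1.035. For comparison, the normal density has $G/G_*\approx1.08$, so steepest descent always does better than an exact transformation to normality.

The descent is the thin-film equation $U_t=(UU_{xxxxx})_x$ in self-similar variables, so the results also describe the long-time behavior of its variational solutions. Nonnegative solutions of such equations were constructed by Bernis and Friedman (1990) and, by the variational scheme used here, by Lisini (2020). The explicit one-hump solutions go back to Smyth and Hill (1988), and Flitton and King (2004) studied the sixth-order equation by formal and numerical methods.

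For the fourth-order equation, which corresponds to $R(f')$, convergence to the one-hump solution was proved by Carrillo and Toscani (2002) and Matthes, McCann and Savaré (2009). Their arguments rest on a special relation with the porous medium equation. Segatti and Vázquez (2020) treated fractional orders between two and four, assuming among other things that the limit has a connected positivity set. We know of no published convergence theorem for general initial data on the line at order six.

The difficulty at order six is that the possible limits form a continuum, along which a path might drift forever. Our main estimate excludes this. It bounds the mass that crosses a deep valley of the density by the decrease of the criterion during the crossing.

Section 2 defines the iteration, and Section 3 describes the limiting shapes. The convergence theorems are in Section 4, conclusions are in Section 5, and proofs are in the Appendix.

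## 2. THE THEORY AND METHOD

Let $\mathcal P$ be the set of probability densities $f$ with $R(f'')<\infty$ and $S(f)=\int x^2f<\infty$. Our only assumption on the starting density is $f_0\in\mathcal P$.

Since $G$ ignores location and scale, we fix both by working with

$$\mathcal E(f)=\tfrac12R(f'')+360\,S(f). \tag{2.1}$$

The number 360 only sets the unit of length. Minimizing over location and scale gives

$$\mathcal E(f)\ge\gamma\,G(f)^{10/7},\qquad \gamma=504\cdot288^{-2/7}, \tag{2.2}$$

with equality when $f$ has mean zero and $R(f'')=288S(f)$. The minimizer of $\mathcal E$ is therefore the triweight $F_*(x)=(d^2-x^2)_+^3$, where $d^7=35/32$.

Write $\Phi_f$ and $Q_f$ for the distribution and quantile functions of $f$. The monotone transformation $Q_g\circ\Phi_f$ takes $f$ to $g$. The root mean squared distance by which it moves an observation is the Wasserstein distance

$$W(f,g)=\Big\{\int_0^1(Q_f-Q_g)^2\Big\}^{1/2}.$$

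Given a step size $\tau>0$, we set $f_0^\tau=f_0$ and iterate

$$f_j^\tau=\arg\min_{f\in\mathcal P}\Big\{\mathcal E(f)+\frac{W(f,f_{j-1}^\tau)^2}{2\tau}\Big\}. \tag{2.3}$$

Each step thus selects the best monotone transformation, allowing for the cost of moving the data. This is the scheme of Jordan, Kinderlehrer and Otto (1998), applied to (2.1). The minimizer exists by compactness and is unique by strict convexity.

A *descent path* is a curve $(f_t)_{t\ge0}$ such that, along some sequence $\tau\to0$, we have $f^\tau_{\lceil t/\tau\rceil}\to f_t$ in $L^1$ for every $t$. Every $f_0\in\mathcal P$ has at least one descent path, and our results apply to all of them. They are the variational solutions of

$$\partial_tf=\{f\,(f^{(5)}+720x)\}'. \tag{2.4}$$

The substitution $f_t(x)=\lambda U(\lambda x,(\lambda^7-1)/5040)$, with $\lambda=e^{720t}$, turns (2.4) into the thin-film equation. The proofs use only (2.3).

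We say that $f_n\to f$ *strongly* if $W(f_n,f)+\|f_n''-f''\|\to0$, where $\|\cdot\|$ is the $L^2$ norm. Both $\mathcal E$ and $G$ are continuous under strong convergence.

## 3. THE LIMITING SHAPES

A *chain* is a density $F\in C^2(\mathbb R)$ with the following properties:

- its support is a compact interval $[b_-,b_+]$;
- its zeros in $(b_-,b_+)$, called *knots*, are isolated, although they may accumulate at $b_\pm$;
- $F^{(5)}(x)=-720x$ on each component of $\{F>0\}$, called a *hump*.

The *level* of a knot $a$ is $\Phi_F(a)$. At a zero $a$ we put $u(a)=F''(a)/2$.

Consider a hump $(\alpha,\beta)$ with length $\ell$ and midpoint $m$, and put $u=u(\alpha)$, $v=u(\beta)$. On the hump, $F$ is $-x^6$ plus a quartic, and $F=F'=0$ at both ends. Hence

$$F(x)=(x-\alpha)^2(\beta-x)^2\Big\{\frac{u+v}{2\ell^2}-6m(x-m)+(x-\alpha)(\beta-x)\Big\},\qquad u-v=6m\ell^3. \tag{3.1}$$

Conversely, any $u,v\ge0$ with $u-v=6m\ell^3$ give a positive hump, because the expression in braces is strictly concave and nonnegative at the ends. Integration gives

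$$\int_\alpha^\beta F=\frac{(u+v)\ell^3}{60}+\frac{\ell^7}{140},\qquad
\int_\alpha^\beta F''^2=\ell\Big\{\frac{(u+v+3\ell^4/7)^2}{5}+\frac{(u-v)^2}{7}+\frac{\ell^8}{49}\Big\}. \tag{3.2}$$

On a hump, the function $FF^{(4)}-F'F'''+F''^2/2$ has derivative $-720xF$, end values $2u^2$ and $2v^2$, and integral $\frac52\int F''^2$. Summing over humps, we find at every zero $a$

$$\int_a^\infty xF=\frac{u(a)^2}{360},\qquad \int_a^\infty x^2F=\frac{a\,u(a)^2}{360}+\frac1{288}\int_a^\infty F''^2. \tag{3.3}$$

Taking $a=b_-$ shows that a chain has mean zero and gives equality in (2.2). It follows also that $u>0$ at every knot.

Let $J_3(a)$ and $J_4(a)$ be the jumps of $F'''$ and $F^{(4)}$ at a knot $a$. If the humps to its left and right have lengths $\ell_-$ and $\ell_+$, then (3.1) gives

$$J_3=12(\ell_-+\ell_+)\Big\{3a(\ell_--\ell_+)-(\ell_--\ell_+)^2-\ell_-\ell_+-\frac{u(a)}{\ell_-\ell_+}\Big\},$$

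$$J_4=24(\ell_-+\ell_+)\Big\{12a-3(\ell_--\ell_+)+\frac{u(a)(\ell_--\ell_+)}{(\ell_-\ell_+)^2}\Big\}. \tag{3.4}$$

A chain is *admissible* if $J_3\ge0$ at every knot, that is,

$$3a(\ell_--\ell_+)\ \ge\ (\ell_--\ell_+)^2+\ell_-\ell_++\frac{u(a)}{\ell_-\ell_+}. \tag{3.5}$$

It is *strict* if it has finitely many knots and $J_3>0$ at each of them. The only chain without knots is $F_*$.

**Theorem 3.1**

*(1) In an admissible chain the origin lies inside a hump, called the central hump. At each knot $a$, the outer hump is less than half as long as the inner one, and $|J_4(a)|\ge72|a|(\ell_-+\ell_+)$.*

*(2) Two admissible chains with the same set of levels are equal.*

*(3) Every admissible chain is a strong limit of strict chains.*

**Theorem 3.2** *Let $C_*$ be the supremum of $G(F)/G_*$ over all admissible chains. Then*

$$1.034<C_*<1.035.$$

*The central hump of an admissible chain carries more than 99 percent of its mass.*

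The rescaling $F\mapsto\lambda^6F(\cdot/\lambda)$ preserves the equation $F^{(5)}=-720x$ and the signs of the jumps, and multiplies the mass by $\lambda^7$. In computing shapes we may therefore drop the requirement of unit mass.

As an example, take the central hump $(-1,1)$ and one further hump of length $\ell$ on each side. Then $u(\pm1)=3\ell^3(2+\ell)$, and the chain is strict exactly when $\ell<(\sqrt7-1)/3\approx0.5486$. For $\ell=0.548$, each side hump has less than 0.3 percent of the mass, and $G/G_*>1.034$. This simple shape is thus nearly the worst one.

## 4. THE EFFECTIVENESS OF ITERATION

Our main result is the following.

**Theorem 4.1** *Let $f_0\in\mathcal P$. Every descent path from $f_0$ converges strongly, as $t\to\infty$, to a single admissible chain. In particular,*

$$\lim_{t\to\infty}G(f_t)\le C_*G_*<1.035\,G_*.$$

No positivity, unimodality or tail condition beyond finite variance is required. The next theorem shows that the constant $C_*$ is exact, and that no smaller closed family contains all the limits.

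**Theorem 4.2** *Let $F$ be a strict chain and $\eta>0$. There is $\zeta>0$ such that every descent path with $W(f_0,F)\le\zeta$ and $\mathcal E(f_0)\le\mathcal E(F)+\zeta$ satisfies*

$$W(f_t,F)+\|f_t''-F''\|\le\eta\quad\text{for all }t\ge0.$$

*Consequently, the limits of descent paths started from finite normal mixtures are strongly dense among the admissible chains. The supremum of $\lim_tG(f_t)/G_*$ over these paths equals $C_*$.*

The last theorem concerns the iteration (2.3) itself.

**Theorem 4.3**

*(1) For every $c>C_*$ and $E_0<\infty$ there is $T<\infty$ such that $G(f_j^\tau)\le cG_*$ whenever $\mathcal E(f_0)\le E_0$ and $j\tau\ge T$. The time $T$ does not depend on $\tau$.*

*(2) For every fixed $\tau>0$ and $f_0\in\mathcal P$, the iterates $f_j^\tau$ converge strongly to $F_*$ as $j\to\infty$.*

The limits $\tau\to0$ and $t\to\infty$ therefore do not commute. The factor 1.035 is reached within a time that is bounded uniformly in $\tau$. For some starting densities, the time needed to reach 1.034 tends to infinity as $\tau\to0$.

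## 5. CONCLUSIONS

For a known starting density with finite $G$, and the iteration (2.3), we have shown that:

1. steepest descent converges, and its limit is an admissible chain;
2. the worst possible excess of asymptotic error on the transformed scale, relative to the best transformation, is between 3.4 and 3.5 percent;
3. the excess is caused by side humps of very small mass, which can be stable under infinitesimal steps;
4. steps of any fixed positive size eventually remove these humps.

These are statements about the criterion $G$ when the supply of transformations is not a constraint. They do not cover iteration within the Johnson families, the effect of estimating $G$ from data, or the error on the original scale. We have also not obtained a rate of convergence or identified the chain that is exactly the worst.

## APPENDIX

**Proof of Theorem 3.1.** (1) The right side of (3.5) is positive, so $a\ne0$. Since the mean is zero, the origin lies in a hump. By reflection, assume $a>0$. Then (3.5) gives $0<\ell_--\ell_+\le3a$, and (3.4) gives the bound on $J_4$. By (3.1), $u(a)\ge6a\ell_+^3$. With $\rho=\ell_+/\ell_-$, (3.5) now gives $1-\rho>2\rho^2$, so $\rho<1/2$. The bounds at a knot use only the two humps that meet there.

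(2) Let $F$ and $\tilde F$ have the same levels. Their humps correspond in order and have equal masses. For a hump of mass $\mu$, (3.1) and (3.2) give

$$u=\frac{30\mu}{\ell^3}+\frac97\ell^4+3\alpha\ell^3,\qquad v=\frac{30\mu}{\ell^3}-\frac{12}7\ell^4-3\alpha\ell^3 .$$

As functions of $(\alpha,\ell)$, these satisfy $\partial u/\partial\alpha>0$ and $\partial u/\partial\ell=-3v/\ell$. Also $v/\ell^3$ decreases in $\ell$, so $v$ remains nonnegative when $\ell$ is reduced. This proves the first implication below, and reflection gives the second:

$$\tilde\alpha>\alpha,\ \tilde\ell\le\ell\ \Rightarrow\ \tilde u>u;\qquad \tilde\beta>\beta,\ \tilde\ell\ge\ell\ \Rightarrow\ \tilde v<v. \tag{A.1}$$

Let $\delta(a)=\tilde a-a$ be the difference of corresponding zeros. It is continuous on the compact set consisting of the knots and $b_\pm$. Suppose that its maximum is positive.

If the maximum occurs at a knot, applying (A.1) to the two adjacent humps gives both $\tilde u>u$ and $\tilde u<u$ there. If it occurs at $b_+$ or $b_-$, and that point is the end of a hump, then (A.1) contradicts the fact that both second derivatives vanish there.

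Suppose that it occurs at $b_+$ and that knots accumulate there. By (3.3), $\tilde u^2/u^2\to\tilde b_+/b_+>1$ along these knots. The mass formula (3.2) then gives $\tilde\ell<\ell$ for all humps near $b_+$. So $\delta$ strictly decreases toward $b_+$, a contradiction. Similarly, at $b_-$ we would have $|\tilde b_-|<|b_-|$, hence $\tilde u<u$ and $\tilde\ell>\ell$ nearby, and $\delta$ would strictly increase away from $b_-$.

Thus $\delta\le0$. Exchanging $F$ and $\tilde F$ gives $\delta=0$, and (3.1) gives $F=\tilde F$.

(3) The chain $F_*$ is strict, so by reflection we may assume that $F$ has a positive knot. Take a small $\Delta>0$ different from all values of $u$, and let $a$ be the last knot with $u(a)>\Delta$. Replace the humps beyond $a$ by one hump, whose length $\ell'$ solves $3\ell'^3(2a+\ell')=u(a)-\Delta$. Then $\ell'<\ell_+$. This lowers $u$ by $\Delta$ at all remaining positive knots, so (3.5) becomes strict at those before $a$.

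When the last hump has length $\rho\ell_-$, condition (3.5) at $a$ reduces to

$$(3a-\ell_-)(1-2\rho)\ge3\rho^2\ell_-.$$

This holds for $\rho=\ell_+/\ell_-<1/2$, since $u(a)\ge3\ell_+^3(2a+\ell_+)$ in the original chain. It therefore holds strictly for $\rho=\ell'/\ell_-$.

If there are negative knots, perform the same operation on the left with the same $\Delta$. All the relations $u-v=6m\ell^3$ then remain valid. If there are none, translate all zeros to the right by $\Delta/(6\sum\ell^3)$. This restores $\sum m\ell^3=0$, and we define $u$ at each knot as the sum of $6m\ell^3$ over the humps beyond it. With the lengths fixed, (3.5) at a knot $a$ takes the form $c_1a\ge c_2$ with $c_2>0$, so the translation preserves strictness.

Finally, rescale to unit mass. By (3.1), $|F''|\le C(u+v+\ell^4)$ on any hump, so the resulting strict chains converge strongly to $F$ as $\Delta\to0$. Q. E. D.

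**Proof of Theorem 3.2.** Rescale so that the central hump is $(m-1,m+1)$. Let $M$ be the total mass and $R=R(F'')$. Since $R=288\int x^2F$,

$$(G/G_*)^{10}=(R/R_0)^7(M/M_0)^{-9}, \tag{A.2}$$

where $R_0=1024/35$ and $M_0=32/35$ are the values for the triweight.

For the example of Section 3 with $\ell=0.548$, formula (3.2) gives $R>46.206$ and $M<1.2569$. The logarithm of (A.2) then exceeds $0.3345>10\log1.034$. This proves the lower bound.

For the upper bound put $u_\pm=u(m\pm1)$, so that $u_--u_+=48m$. By reflection assume $m\le0$, so $u_-\le u_+$. If $u_+>0$, apply (3.5) at $a=m+1\le1$, with $\ell_-=2$. This gives

$$u_\pm\le\max_{\ell\ge0}2\ell(2-\ell-\ell^2)=(28\sqrt7-40)/27<1.2623.$$

Hence $|m|<0.0263$.

Consider either tail, reflected if necessary so that it starts at $a\in(0.9737,1.0263)$. Denote its lengths by $\ell_1,\ell_2,\dots$ and its successive values of $u$ by $u_1,u_2,\dots$. Put $\theta_i=u_{i+1}/u_i$ and $\theta=\theta_1$.

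The function $\phi(\ell)=3\ell^3(1.947+\ell)$ satisfies $\phi(0.553)>1.2623$, and (3.1) gives $\phi(\ell_1)\le(1-\theta)u_1$. Since $\phi(r\ell)\ge r^4\phi(\ell)$ for $r\le1$,

$$\ell_1\le0.553(1-\theta)^{1/4}\le0.553(1-\theta/4).$$

It follows from (3.1) that $3\ell_i^4/7\le0.032(u_i-u_{i+1})$ for every $i$.

If the right end $\beta$ of hump $i$ is a knot, then (3.5), with $\rho=\ell_{i+1}/\ell_i$, gives

$$u_{i+1}\le\rho(1-\rho)\ell_i^3(3\beta-\ell_i)\le\tfrac14\ell_i^3(3\beta-\ell_i)\le\tfrac17\ell_i^3(6\beta-3\ell_i)=\tfrac17(u_i-u_{i+1}).$$

Here we used $3\beta\ge5\ell_i$. Thus $\theta_i\le1/8$. By (3.2), hump $i$ contributes to $R$ at most

$$\ell_iu_i^2\Big\{\frac{(1.032+0.968\theta_i)^2}5+\frac{(1-\theta_i)^2}7+0.00012\Big\}\le\ell_iu_i^2(0.356+0.156\theta_i).$$

For $i\ge2$ we have $\ell_i\le2^{1-i}\ell_1$ and $u_i\le8^{2-i}\theta u_1$. These humps therefore contribute at most $0.024\,\theta\ell_1u_1^2$ in all, and

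$$\int_a^\infty F''^2\le0.553(1-\theta/4)(0.356+0.18\theta)u_1^2\le0.2032\,u_1^2.$$

By (3.3) and the Cauchy-Schwarz inequality, the mass of the tail is at least

$$\frac{u_1^2}{360(1.0263+1.25\times0.2032)}\ge\frac{u_1^2}{461}.$$

Put $p=u_-+u_+$ and $q=u_-^2+u_+^2$. By (3.2), the central hump has mass $M_0+2p/15$ and contributes at most $R_0+192p/35+4q/5$ to $R$. Therefore

$$(G/G_*)^{10}\le\frac{(1+3p/16+0.03429q)^7}{(1+7p/48+0.00237q)^9}.$$

We have $p\le2.5246$ and $q\le1.2623p$. On this range the right side increases with $q$, so it is at most $(1+0.2308p)^7(1+0.1488p)^{-9}$. This expression increases on $[0,2.5246]$, and its logarithm at the right end is less than $0.3435<10\log1.035$.

Finally, (3.3) bounds the total mass of the tails by $q/(360\times0.9737)<0.0091<M_0/100$. Q. E. D.

The remaining proofs need some preliminaries. Standard facts about $W$ are taken from Ambrosio, Gigli and Savaré (2008). Define

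$$I(f)=\int_{\{f>0\}}f\,(f^{(5)}+720x)^2=\sup_\psi\frac{\langle f^{(5)}+720x,\psi\rangle^2}{\int\psi^2/f},$$

where $\psi$ ranges over nonzero test functions supported in $\{f>0\}$. The value $+\infty$ is allowed. We use the following facts.

- **F1.** A sequence with bounded $\mathcal E$ is tight and bounded in the Sobolev space $H^2$. It has a subsequence that converges in $L^1$ and in $C^1$ to a member of $\mathcal P$. The quantities $R(f'')$, $S$, $W$ and $I$ are lower semicontinuous under this convergence. In particular, with $\mathcal E$ bounded, convergence in $W$ implies convergence in $L^1$ and $C^1$.
- **F2.** If $f_n\to f$ in $L^1$ and $\limsup\mathcal E(f_n)\le\mathcal E(f)<\infty$, then both terms of $\mathcal E$ converge, and so $f_n\to f$ strongly.
- **F3.** If $f_n\to F$ uniformly and $I(f_n)\to0$, then $(f_n-F)^{(5)}\to0$ in $L^2$ on compact intervals in $\{F>0\}$. Hence $f_n\to F$ in $C^4$ on such intervals.
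- **F4** (Hardy's inequality). If $\varphi$ is locally absolutely continuous on $[c,y)$, then $\int_c^y\{\varphi-\varphi(c)\}^2\le4\int_c^y(y-x)^2\varphi'^2$. The reflected inequality also holds.

Put $H(f)=\int f\log f$, which is bounded on sets where $\mathcal E$ is bounded. Also put

$$L(f,\xi)=720\int x\xi f-\int\big(\tfrac52f''^2\xi'+3f'f''\xi''+ff''\xi'''\big).$$

A change of variables shows that $L(f,\xi)$ is the derivative of $\mathcal E$, at $\epsilon=0$, under the transformation $x\mapsto x+\epsilon\xi(x)$. It is the counterpart of the first variation computed by Yang and Marron.

Part (2) of the next lemma uses the flow interchange argument of Matthes, McCann and Savaré (2009), as in Lisini (2020, Lemma 4.4).

**Lemma A.1** *Let $f=f_j^\tau$, $g=f_{j-1}^\tau$ and $D=D_j=W(f,g)^2/\tau^2$. Then*

*(1) $L(f,\xi)^2\le D\int\xi^2f$ if $\xi$ is a test function or is affine;*

*(2) $R(f''')\le720+\{H(g)-H(f)\}/\tau$;*

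*(3) $I(f)\le D$;*

*(4) on each bounded interval, the distribution $f^{(4)}$ is bounded below by a constant.*

**Proof.** The transformation $x+\epsilon\xi(x)$ moves $f$ by at most $|\epsilon|(\int\xi^2f)^{1/2}$ in $W$. Minimality in (2.3) gives (1).

Let $k_s$ be the convolution of $f$ with the $N(0,2s)$ density. The evolution variational inequality for the heat equation (Ambrosio, Gigli and Savaré 2008, Chapter 11) gives

$$W(k_s,g)^2-W(f,g)^2\le2s\{H(g)-H(k_s)\}.$$

Also $\mathcal E(f)-\mathcal E(k_s)\ge sR(k_s''')-720s$. Use minimality and let $s\to0$ to obtain (2).

Now that $f\in H^3$, we can write $L(f,\xi)=720\int xf\xi-\int f''(f\xi)'''$. By approximation in $H^3$, (1) applies to $\xi=\psi/f$, which gives (3).

Finally, compare $f$ with $(1-\epsilon)f+\epsilon\psi$, where $\psi$ is a smooth density supported in the given interval. Since $W^2$ is convex under mixing,

$$\int f''\psi''\ge-360S(\psi)-W(\psi,g)^2/(2\tau).$$

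The right side is bounded below uniformly in $\psi$, which gives (4). Q. E. D.

Comparison with $f_{j-1}^\tau$ in (2.3) gives

$$\tau D_j\le2\{\mathcal E(f_{j-1}^\tau)-\mathcal E(f_j^\tau)\}. \tag{A.3}$$

As usual, (A.3), F1 and a diagonal argument give the existence of descent paths (Ambrosio, Gigli and Savaré 2008, Proposition 3.3.1; Lisini 2020, Theorem 3.3). Each path is absolutely continuous in $W$. Its speed $|\dot f_t|$ is bounded by a weak $L^2$ limit of the functions $t\mapsto D_{\lceil t/\tau\rceil}^{1/2}$. Lower semicontinuity, Lemma A.1(3) and Fatou's lemma then give

$$\mathcal J(t):=\int_0^t\{|\dot f_r|^2+I(f_r)\}\,dr\le4\{\mathcal E(f_0)-\mathcal E(f_t)\}. \tag{A.4}$$

**Lemma A.2** *Let $g_n$ be iterates of (2.3), with arbitrary step sizes and predecessors. Suppose that $\mathcal E(g_n)$ and $R(g_n''')$ are bounded and that the corresponding values of $D$ tend to zero. Then a subsequence converges strongly to an admissible chain.*

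**Proof.** By F1 and interpolation, a subsequence converges in $L^1$, $H^2$ and $C^2$ to some $F\in\mathcal P$. We have $I(F)=0$, so $F^{(5)}=-720x$ on each component of $\{F>0\}$. These humps are bounded, since $F$ is integrable. Lemma A.1(1) shows that $F$ has mean zero and that $L(F,\xi)=0$ for all test functions. The latter means that, as distributions,

$$(FF'')''-3(F'F'')'+\tfrac52F''^2=\Sigma(x):=720\int_x^\infty yF(y)\,dy. \tag{A.5}$$

There is no constant of integration, since both sides tend to zero against distant translates of a test function.

The function $\Sigma$ is positive in the interior of the convex hull of the support. By (A.5), $F$ cannot vanish on an interval there. Every interior zero is therefore an endpoint of a hump or a limit of such endpoints. On a hump the left side of (A.5) equals $FF^{(4)}-F'F'''+F''^2/2$, so $F''^2=2\Sigma$ at the endpoints. By continuity, $F''>0$ at every interior zero, and these zeros are isolated.

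Let $a$ be such a zero. On a small fixed interval around $a$ we have $g_n''\ge c>0$ for large $n$. There $g_n(x)\ge c(x-z_n)^2/2$, where $z_n\to a$ is the minimum point. Since $I(g_n)\to0$, F3 and F4 show that the ordinary fourth derivative $\varphi_n$ of $g_n$, defined away from $z_n$, is bounded in $L^2$ on this interval.

As a distribution, $g_n^{(4)}=\varphi_n+c_n\delta_{z_n}$, and $c_n\ge0$ by Lemma A.1(4). Hence, for small fixed $\eta$ and large $n$,

$$g_n'''(a+\eta)-g_n'''(a-\eta)\ge-C\eta^{1/2}.$$

Letting $n\to\infty$ and then $\eta\to0$ gives $J_3(a)\ge0$.

By the proof of Theorem 3.1(1), the lengths of the humps decrease geometrically away from the origin. So the support is bounded, and $F$ is an admissible chain. Finally, Lemma A.1(1) with $\xi=x$ gives $288S(g_n)-R(g_n'')\to0$. By (3.3), $S(g_n)\to S(F)$, so the convergence is strong. Q. E. D.

The next three lemmas control the flow of mass across a valley. For $0<\kappa<1$, call $(g,z)$ a *$\kappa$-neck* if $g\in\mathcal P$, $g'(z)=0$, and $\kappa\le g''\le1/\kappa$ almost everywhere on $(z-\kappa,z)$. Its *level* is $\Phi_g(z)$.

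**Lemma A.3** *For each $s\in(0,1)$ there is $\kappa=\kappa(s)$ with the following property. Let $F$ be an admissible chain with a knot $a$ of level $s$. Suppose $f_n\in\mathcal P$, $f_n\to F$ in $C^1$ and $I(f_n)\to0$. Then, for large $n$, there are $\kappa$-necks $(f_n,z_n)$ with $z_n\to a$ and*

$$f_n(z_n)^{1/4}\le\kappa^{-1}I(f_n)^{1/2}.$$

*If $J_3(a)>0$, then $f_n(z_n)=0$ for large $n$.*

**Proof.** We first check that the constants depend only on $s$. By (3.2) and Theorem 3.1(1), all admissible chains are supported in $[-5,5]$. By (3.1) and (3.3) they are uniformly bounded. Hence (3.3) gives $u(a)\ge c\min(s,1-s)$. Then (3.5) bounds $|a|$ and $\ell_\pm$ from below, and Theorem 3.1(1) does the same for $|J_4(a)|$. The coefficients of $F$ on the two adjacent humps are bounded in terms of $s$.

Put $w=F''(a)$, and let $P$ be the polynomial that equals $F$ just to the left of $a$. Near $a$,

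$$F=P+J_3(x-a)_+^3/6+J_4(x-a)_+^4/24.$$

Choose $r<\min(\ell_-,\ell_+)/2$, depending only on $s$, so that $P''$ and $F''$ are within $w/100$ of $w$ on $[a-r,a+r]$. Write $f=f_n$ and $h=f-P$. Where $f>0$, we have $h^{(5)}=f^{(5)}+720x$ and $f$ is $C^4$. All $o(1)$ terms below are uniform in the auxiliary point $y$.

*The left side.* Put $c=a-r$. By F3, $h$ and its first four derivatives are $o(1)$ at $c$. Let $z$ be the first zero of $f'$ after $c$. Then $z\to a$, and $f$ is positive and decreasing on $[c,z)$.

Suppose that $f''\ge w/2$ on $[c,y]$, where $y<z$. Then $f(x)\ge w(y-x)^2/4$ on $[c,y]$. By F4, $h^{(4)}=o(1)$ in $L^2(c,y)$. Thus $h'''$ and $h''$ are $o(1)$, and $f''\ge3w/4$ on $[c,y]$. By continuity these conclusions hold for all $y<z$. So $(f,z)$ is a neck, and the proof is complete if $f(z)=0$.

*The right side.* Suppose that $\epsilon=f(z)>0$ along a subsequence. Let $y\in(z,a+r]$ be such that $f>0$ on $[z,y]$, and suppose that

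$$f(x)\ge\frac w{20}\min(x-z,\,y-x)^2\quad\text{on }[z,y]. \tag{A.6}$$

Put $K=h^{(4)}((z+y)/2)$ and $t=x-z$. Applying F4 to both halves of the interval gives $h^{(4)}-K=o(1)$ in $L^2(z,y)$. Hence, on $[z,y]$,

$$h'''=Kt+o(1),\qquad h''=Kt^2/2+o(1),\qquad |f''-w-Kt^2/2|\le w/50. \tag{A.7}$$

Integrating from $z$, where $f'=0$, gives

$$f\ge wt^2/10\ \text{ if }Kt^2\ge-8w,\qquad f'\le-wt/5\ \text{ if }Kt^2<-8w. \tag{A.8}$$

If the second case holds at $x$, it holds throughout $[x,y]$, and then $f(x)\ge w(y-x)^2/10$. Thus (A.6) implies the same inequality with twice the constant. It holds for $y$ near $z$, so by continuity it holds whenever $f>0$ on $[z,y]$.

By (A.8) at $x=y$, the point $y$ cannot approach a zero of $f$, since both $f$ and $f'$ vanish at a zero. So $f>0$ on $[z,a+r]$, and (A.7) holds with $y=a+r$.

For this $y$, F3 gives $K\to J_4$ and $h'''(a+r)\to J_3+J_4r$. Comparison with (A.7) forces $J_3=0$, which proves the last assertion of the lemma. It also follows that $f''=F''+o(1)\ge w/2$ on $[a-r,a+r]$, so $f\ge\epsilon+w(x-z)^2/4$ there. Therefore

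$$\frac{|J_4|}2\le|h^{(4)}(a+r)-h^{(4)}(a-r)|\le\Big\{I(f)\int_{a-r}^{a+r}\frac{dx}f\Big\}^{1/2}\le\frac{\{2\pi I(f)\}^{1/2}}{(w\epsilon)^{1/4}}.$$

This is the required bound on $\epsilon$. Q. E. D.

**Lemma A.4** *Let $(g,z)$ and $(\tilde g,\tilde z)$ be $\kappa$-necks whose levels differ by $\Delta\le\kappa^4/12$. Then, with $C$ depending only on $\kappa$,*

$$\Delta\le C\{W(g,\tilde g)+g(z)^{5/4}+\tilde g(\tilde z)^{5/4}\}^{6/5}.$$

**Proof.** For $x=z-t$ with $0<t<\kappa$, put $\nu=\int_x^zg$. We have

$$\kappa t^2/2\le g(x)-g(z)\le t^2/(2\kappa),\qquad \kappa t^3/6\le\nu\le tg(x).$$

If $s$ is the level of the neck, it follows that

$$c_1\nu^{2/3}\le1/Q_g'(s-\nu)\le g(z)+c_2\nu^{2/3},\qquad0<\nu<\kappa^4/6,$$

with positive constants depending on $\kappa$. The same bounds hold for the other neck, whose level we may take to be $\tilde s=s-\Delta$, with $\Delta>0$.

Fix $\theta\in(0,1)$ with $(1+c_2)\theta^{2/3}\le c_1/2$. If $\tilde g(\tilde z)\ge(\theta\Delta)^{2/3}$, the claim is immediate. Otherwise, on $(\tilde s-\theta\Delta,\tilde s)$ we have

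$$Q_g'\le c_1^{-1}\Delta^{-2/3},\qquad Q_{\tilde g}'\ge2c_1^{-1}\Delta^{-2/3}.$$

So $Q_{\tilde g}-Q_g$ has slope at least $c_1^{-1}\Delta^{-2/3}$ on an interval of length $\theta\Delta$. Hence $W(g,\tilde g)^2\ge\theta^3\Delta^{5/3}/(12c_1^2)$. Q. E. D.

Let $s$ be the level of a knot $a$ of an admissible chain $F$. Let $\mathcal N_s$ be the set of $\kappa(s)$-necks with level within $\kappa(s)^4/24$ of $s$. Lemma A.3, applied to a constant sequence, shows that $(F,a)\in\mathcal N_s$. For $N=(g,z)$ put

$$d(f,N)=W(f,g)+g(z)^{5/4},\qquad \rho_s(f)=\inf_{N\in\mathcal N_s}d(f,N).$$

**Lemma A.5** *Let $(f_t)$ be absolutely continuous in $W$ on $[t_1,t_2]$, and let $N_1,N_2\in\mathcal N_s$ have levels $s_1,s_2$. Then, with $C$ depending only on $s$,*

$$|s_1-s_2|\le C\Big\{d(f_{t_1},N_1)^{6/5}+d(f_{t_2},N_2)^{6/5}+\int_{t_1}^{t_2}\rho_s(f_t)^{1/5}|\dot f_t|\,dt\Big\}.$$

**Proof.** Parametrize the curve by arc length $y\in[0,Y]$. For $\eta>0$, the function $p(y)=\rho_s(f_y)+\eta$ has Lipschitz constant one. Put $y_0=0$ and $y_{j+1}=y_j+p(y_j)/2$, and let $y_k$ be the last of these points in $[0,Y]$. On $[y_j,y_{j+1}]\cap[0,Y]$, the function $p$ lies between $p(y_j)/2$ and $3p(y_j)/2$.

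Choose $N^j\in\mathcal N_s$ with $d(f_{y_j},N^j)\le p(y_j)$. By Lemma A.4, the levels of $N^j$ and $N^{j+1}$ differ by at most

$$Cp(y_j)^{6/5}\le C'\int_{y_j}^{y_{j+1}}p^{1/5}.$$

Likewise, the levels of $N_1$ and $N^0$ differ by at most $C\{d(f_{t_1},N_1)+\eta\}^{6/5}$. Those of $N^k$ and $N_2$ differ by at most $C\{d(f_{t_2},N_2)+\eta\}^{6/5}$. Add these bounds and let $\eta\to0$. Q. E. D.

**Proof of Theorem 4.1.** *Limit points.* Write $f^\tau(t)=f^\tau_{\lceil t/\tau\rceil}$. Pass to a subsequence of step sizes along which $\mathcal E(f^\tau(k))\to e_k$ for each integer $k$. The $e_k$ decrease to a limit $e$, and $\mathcal E(f_t)\le e_k$ for $t\ge k$.

Let $t_n\to\infty$ and $k_n=\lfloor t_n\rfloor$. Choose $\tau=\tau_n<1$ so small that $f^\tau(t_n)$ is within $1/n$ of $f_{t_n}$ in $L^1$. Require also that the energies at times $k_n$ and $k_n+2$ be within $1/n$ of their limits.

Sum over the steps between these two times. By (A.3), $\tau\sum D_j\to0$. By Lemma A.1(2), $\tau\sum R((f_j^\tau)''')$ is bounded. One of these iterates, say $g_n$, therefore satisfies the assumptions of Lemma A.2. Moreover, $\mathcal E(g_n)\to e$ and

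$$W(g_n,f^\tau(t_n))^2\le3\tau\sum D_j\to0.$$

Along a subsequence, $g_n$ converges strongly to an admissible chain $F$ with $\mathcal E(F)=e$. Then $f_{t_n}\to F$ in $L^1$, and the convergence is strong by F2.

Thus every sequence $f_{t_n}$ with $t_n\to\infty$ has a strongly convergent subsequence. The set $\Omega$ of limit points is nonempty and compact, and consists of admissible chains.

*All limit points have the same levels.* Let $s$ be the level of a knot of some member of $\Omega$. Let $\Omega_s$ be the set of members with a knot of level $s$. This set is compact, because a zero of level $s\in(0,1)$ persists under uniform convergence.

By compactness, F1 and Lemma A.3, there is $\delta>0$ with the following property. If $\mathcal E(f)\le\mathcal E(f_0)$, $W(f,\Omega_s)\le\delta$ and $I(f)\le\delta^2$, then $f$ has a neck $(f,z)\in\mathcal N_s$ with $f(z)^{1/4}\le\kappa^{-1}I(f)^{1/2}$. If instead $I(f)>\delta^2$, we still have $\rho_s(f)\le\delta$. In both cases

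$$\rho_s(f)^{1/5}\le C\,I(f)^{1/2}. \tag{A.9}$$

Suppose $\Omega_s\ne\Omega$. The path then leaves some neighborhood of $\Omega_s$ infinitely often. So there are $\eta\in(0,\delta)$ and times $t_n<t_n'$, tending to infinity, such that

$$f_{t_n}\to F\in\Omega_s,\qquad f_{t_n'}\to\tilde F\in\Omega,\qquad W(\tilde F,\Omega_s)=\eta,$$

and $W(f_t,\Omega_s)\le\eta$ on $[t_n,t_n']$.

Since $I(\tilde F)=0$, there is a neck $(\tilde F,\tilde z)\in\mathcal N_s$ with $\tilde F(\tilde z)=0$. Apply Lemma A.5 to this neck and to the knot of $F$ of level $s$. With (A.9), we obtain

$$|\Phi_{\tilde F}(\tilde z)-s|\le o(1)+C\int_{t_n}^\infty I(f_t)^{1/2}|\dot f_t|\,dt.$$

The right side tends to zero by (A.4). Hence $\tilde F\in\Omega_s$, a contradiction.

All members of $\Omega$ therefore have the same set of levels. By Theorem 3.1(2), $\Omega$ is a single chain, and the path converges to it strongly. The bound on $G$ follows from Theorem 3.2. Q. E. D.

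**Proof of Theorem 4.2.** Let the knots of $F$ be $a_i$, with levels $s_i$. For $f\in\mathcal P$ with $\mathcal E(f)\le\mathcal E(F)+1$, put $h=f-F$. We first derive two lower bounds for $\mathcal E(f)$.

The distribution $F^{(4)}+360x^2$ consists of a function $p$, point masses $J_3(a_i)$ at the knots, and point masses at $b_\pm$. The function $p$ is constant on each hump, jumps by $J_4(a_i)$ at $a_i$, and equals $360x^2$ outside the support.

On an outermost hump, $F=y^3(\ell-y)^2(c-y)$, where $y$ is the distance to the end of the support and $c\ge\ell$. The coefficient of $y^3$ is positive and that of $y^4$ is negative. So the point masses at $b_\pm$ are positive, and outside the support $p$ exceeds its value on the nearest hump. Since $h\ge0$ outside the support and $\int h=0$, expanding $\mathcal E$ gives

$$\mathcal E(f)-\mathcal E(F)\ge\tfrac12\|h''\|^2+\sum_iJ_3(a_i)f(a_i)-\sum_i|J_4(a_i)|\,|\Phi_f(a_i)-s_i|. \tag{A.10}$$

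Fix a knot $a$ of level $s$, and write $W=W(f,F)$. Comparison of quantile functions shows that $s-\Phi_f(a+y)$ and $\Phi_f(a-y)-s$ are at most $W^2/y^2$ for every $y>0$. By Taylor's formula,

$$|\Phi_f(a)-s|\le\frac{W^2}{y^2}+\int_{a-y}^{a+y}f\le\frac{W^2}{y^2}+2yf(a)+Cy^3+Cy^{5/2}\|h''\|.$$

Take $y=W^{2/5}$. Since all $J_3(a_i)$ are positive, (A.10) gives, for small $W$,

$$\mathcal E(f)-\mathcal E(F)\ge\tfrac14\|h''\|^2-CW^{6/5}. \tag{A.11}$$

Next suppose that $f$ has a zero $z$ at a small distance $y$ from $a$. Taylor's formula at $z$ gives $f(a)\ge F''(a)y^2/4-y^{3/2}\|h''\|$. Hence $y^2\le C\{f(a)+\|h''\|^4\}$. Since $\|h''\|$ is bounded,

$$|\Phi_f(a)-\Phi_f(z)|\le Cy^{5/2}\le Cy^{1/2}\{f(a)+\|h''\|^2\}.$$

Thus, if $f$ has zeros $z_i$ sufficiently close to all the $a_i$,

$$\mathcal E(f)-\mathcal E(F)\ge\tfrac14\|h''\|^2-C\sum_i|\Phi_f(z_i)-s_i|. \tag{A.12}$$

By Lemma A.3 there is $\delta>0$ such that, when $W(f,F)\le\delta$ and $I(f)\le\delta^2$, such zeros exist and $(f,z_i)\in\mathcal N_{s_i}$. Call a time $t$ *good* if $I(f_t)\le\delta^2$, and *bad* otherwise. The distance travelled at bad times before $t$ is at most $\mathcal J(t)/\delta$.

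Take a small $\omega<\delta$ and $\zeta\le\min(\omega^{6/5},\omega/4)$. The constants below depend on neither $\omega$ nor $\zeta$. Suppose that $W(f_t,F)$ reaches $\omega$, and let $T$ be the first such time. By (A.4) and (A.11), $\mathcal J(T)\le C\omega^{6/5}$. For small $\omega$, the distance travelled at bad times before $T$ is therefore less than $\omega/4$. So there is a good time $t\le T$ with

$$W(f_t,F)\ge\omega/2. \tag{A.13}$$

Up to time $T$, the function $\rho_{s_i}$ vanishes at good times and is at most $\omega$ at bad times. Lemma A.5, with the necks $(F,a_i)$ and $(f_t,z_i)$, gives

$$|\Phi_{f_t}(z_i)-s_i|\le C\{\zeta^{6/5}+\omega^{1/5}\mathcal J(t)\}.$$

Combining this with (A.4) and (A.12), we obtain

$$\mathcal J(t)+\|f_t''-F''\|^2\le C\zeta+C\omega^{1/5}\mathcal J(t).$$

Fix $\omega$ so small that $C\omega^{1/5}\le1$. Then $\|f_t''-F''\|^2\le C\zeta$, while $\mathcal E(f_t)\le\mathcal E(F)+\zeta$. By F1 and F2, these two bounds force $W(f_t,F)\to0$ uniformly as $\zeta\to0$. This contradicts (A.13) when $\zeta$ is small.

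Hence $W(f_t,F)<\omega$ for all $t$, and (A.11) gives $\|f_t''-F''\|^2\le C\omega^{6/5}$. Since $\omega$ can be arbitrarily small, the first assertion follows.

Convolving $F$ with a narrow normal density, and then discretizing the mixing distribution, produces finite normal mixtures that converge strongly to $F$. The remaining assertions now follow from Theorems 3.1(3) and 4.1. Q. E. D.

**Proof of Theorem 4.3.** (1) Otherwise there are runs with $\mathcal E(f_0)\le E_0$, $j_n\tau_n\to\infty$ and $G(f_{j_n}^{\tau_n})>cG_*$. Average over the first $j_n$ steps. The mean of $D_j$ tends to zero by (A.3), and the mean of $R((f_j^{\tau_n})''')$ is bounded by Lemma A.1(2). So we may select one iterate from each run and apply Lemma A.2.

Since $\mathcal E$ decreases along each run, (2.2) shows that the limiting admissible chain has $\mathcal E(F)\ge\gamma(cG_*)^{10/7}$. A chain gives equality in (2.2), so $G(F)\ge cG_*$. This contradicts $c>C_*$.

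(2) For fixed $\tau$, we have $D_j\to0$, and $R((f_j^\tau)''')$ is bounded. By Lemma A.2, every subsequence has a further subsequence converging strongly to an admissible chain $F$. The predecessors converge to $F$ in $W$. Passing to the limit in (2.3) gives

$$\mathcal E(F)\le\mathcal E(g)+W(g,F)^2/(2\tau)\quad\text{for all }g\in\mathcal P.$$

Suppose that $F$ has a knot $a$. Let $\psi_-$ and $\psi_+$ be smooth densities, compactly supported in the two adjacent humps and within distance $\eta$ of $a$. For small $|\epsilon|$, the function $g=F+\epsilon(\psi_+-\psi_-)$ is a density, with

$$\mathcal E(g)-\mathcal E(F)=\epsilon J_4(a)+O(\epsilon^2),\qquad W(g,F)^2\le4\eta^2|\epsilon|.$$

By Theorem 3.1(1), $J_4(a)\ne0$. Taking $2\eta^2<\tau|J_4(a)|$ and $\epsilon$ of the opposite sign to $J_4(a)$ gives a contradiction. Hence $F$ has no knots, and $F=F_*$. Q. E. D.
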